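# A Scalar Proof of the Convergence Theorem for DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) trains a policy on preference pairs without a reward model. Su et al. place it in a framework named UDRRA, identify the target distributions of the losses in that framework, and bound the convergence rate of DPO under stochastic gradient descent (SGD). Their convergence proof computes the Hessian of the loss and estimates its spectral radius. We replace this computation with Taylor's inequality in one variable, applied to one comparison. The proof takes three displayed formulas and works for every fixed data distribution. In their setting, it lowers the coefficient of the noise term from $2$ to $1/8$, which is optimal under our hypotheses. Their two data selection bounds follow as a corollary. We also prove their four target distribution theorems, including uniqueness, by a single argument.

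## 1 Introduction

Reinforcement Learning from Human Feedback aligns Large Language Models with human preferences. DPO [2] does so by minimizing a classification loss derived from the Bradley–Terry (BT) model [3]. Su et al. [1] relate this loss to several losses used in reinforcement learning and study its optimization.

We take their convergence theorem, [1, Theorem 5.1], as the main theorem. For a softmax policy with temperature $\tau$, learning rates $\alpha_t$, and stochastic gradients of norm at most $G$, it states that

$$
\min_{1\le t\le T}\mathbb E\|\nabla\mathcal L_{\rm DPO}(\theta_t)\|^2\le
\frac{\mathcal L_{\rm DPO}(\theta_1)-\mathcal L^*_{\rm DPO}}{\sum_{t=1}^{T-1}\alpha_t}
+c\,\frac{G^2\sum_{t=1}^{T-1}\alpha_t^2}{\tau^2\sum_{t=1}^{T-1}\alpha_t}
\tag{1}
$$

with $c=2$. The expectation is omitted from the statement in [1] but is taken in its proof. Appendix B.4 shows that it is necessary.

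We ask three questions:

- Why do the UDRRA losses have a common minimizer?
- Which properties of DPO does (1) need?
- Where does the preference dataset enter the bound?

The answer to the second question is short. A change in the logits moves the margin of a comparison by the difference of two coordinates, divided by $\tau$. Each comparison is therefore a problem in one real variable. If we bound its loss before averaging over the data, no matrix appears.

Our contributions are as follows:

- We prove (1) without a Hessian, an eigenvalue estimate, or a lemma on smooth functions, and we determine the best coefficient (Theorem 3 and Corollary 4).
- We deduce Lemma 5.2 and Theorem 5.3 of [1] without separating large margins from small ones (Corollary 5).
- We prove Theorems 4.1–4.4 of [1] together (Theorem 1). We also prove the identity in its Theorem 4.5 and show that the accompanying "only if" clause is false (Proposition 2).

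No result of [1] is used in the proofs.

## 2 Preliminary

### 2.1 Problem Setup

As in the proofs of [1], the prompt set $\mathbb X$ and the response set $\mathbb Y$ are finite. Put $K=|\mathbb Y|$. Fix a prompt distribution $\mathcal D$, a reward $r:\mathbb X\times\mathbb Y\to\mathbb R$, a positive reference policy $\pi_{\rm ref}$, and $\tau>0$. Policies have the softmax form

$$
\pi_\theta(y|x)=\frac{e^{\theta(x,y)}}{\sum_{y'}e^{\theta(x,y')}},\qquad \theta\in\mathbb R^{\mathbb X\times\mathbb Y}.
$$

Norms are Euclidean. Write $\Delta f(x,y_1,y_2)=f(x,y_1)-f(x,y_2)$. The symbol $\mathbb E_\pi$ denotes expectation over $x\sim\mathcal D$ and independent $y_1,y_2\sim\pi(\cdot|x)$.

**DPO.** Let $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=-\log\sigma(u)$. For a fixed distribution $\mathcal D_R$ of triples $(x,y_w,y_l)$, define

$$
h_\theta=\frac1\tau\,\Delta\log\frac{\pi_\theta}{\pi_{\rm ref}},\qquad
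\mathcal L_{\rm DPO}(\theta)=\mathbb E_{\mathcal D_R}[\ell(h_\theta)],\qquad
\mathcal L^*_{\rm DPO}=\inf_\theta\mathcal L_{\rm DPO}(\theta).
$$

We say that $\mathcal D_R$ is *generated by $\pi_0$* if it arises as follows. Draw $x\sim\mathcal D$ and independent $y_1,y_2\sim\pi_0(\cdot|x)$. Then make $y_1$ the winner with the BT probability $\sigma(\Delta r)$, and make $y_2$ the winner otherwise. This is the setting of [1, Theorem 5.1].

**UDRRA.** Let $Z'(x)=\sum_y\pi_{\rm ref}(y|x)e^{\tau r(x,y)}$. The target policy and the implicit reward are

$$
\bar\pi^\tau=\frac{\pi_{\rm ref}\,e^{\tau r}}{Z'},\qquad
\bar r_\theta=\frac1\tau\log\frac{Z'\pi_\theta}{\pi_{\rm ref}}.
$$

A comparison model is a function $\omega$ with values in $[0,1]$ and $\omega(a,b)=1-\omega(b,a)$. The BT model is $\omega(a,b)=\sigma(a-b)$. Set

$$
p^*=\omega\big(r(x,y_1),r(x,y_2)\big),\qquad
\bar p_\theta=\omega\big(\bar r_\theta(x,y_1),\bar r_\theta(x,y_2)\big),
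$$

and identify these numbers with Bernoulli distributions. The posterior versions of the losses in [1] are:

| Method | Loss |
|---|---|
| Forward-BDA-P | $\mathbb E_{x\sim\mathcal D}\,\mathrm{KL}(\pi_\theta\Vert\bar\pi^\tau)$ |
| Reverse-BDA-P | $\mathbb E_{x\sim\mathcal D}\,\mathrm{KL}(\bar\pi^\tau\Vert\pi_\theta)$ |
| RA-P | $\mathbb E_{\pi_\theta}[(\bar r_\theta(x,y_1)-r(x,y_1))^2]$ |
| RDA-P | $\mathbb E_{\pi_\theta}[(\Delta\bar r_\theta-\Delta r)^2]$ |
| PRA-P | $\mathbb E_{\pi_\theta}\mathrm{KL}(p^*\Vert\bar p_\theta)$ |

The versions without "-P" are the case of uniform $\pi_{\rm ref}$. There $\bar\pi^\tau$ is the Boltzmann policy $\pi^\tau\propto e^{\tau r}$.

### 2.2 Related Works

**Target distributions.** The implicit reward and the target $\bar\pi^\tau$ of DPO come from Rafailov et al. [2]. Azar et al. [4] also show that, under the BT model, DPO and KL-regularized reward maximization have the same optimal policy. The DPO case of Theorem 1 is therefore known.

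**Optimization of DPO.** The cancellation of the softmax normalizer in the margin is standard in work on tabular and log-linear DPO [5, 6, 7]. Shi et al. [6] obtain faster rates for particular samplers and learning rates. Jiang [8] analyzes distributed DPO through a Hessian bound.

**Smoothness of the BT loss.** The closest work is Vojnovic et al. [9], which gives the shortest earlier route to (1) that we know. It has four steps:

1. Bound the smoothness constant by the largest eigenvalue of a graph Laplacian [9, Lemma 3.1].
2. Bound that eigenvalue by Gershgorin's theorem.
3. Convert smoothness into a quadratic upper bound.
4. Telescope, as in Ghadimi and Lan [10].

We keep the last step and replace the first three with one scalar inequality. That inequality is the classical quadratic bound for the logistic loss, associated with Böhning and Lindsay [11]. The simplification comes from applying it directly to each comparison. The coefficients $1/4$ and $1/8$ below could also be obtained from the degree bound in [9].

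## 3 Target Distribution Analysis

### 3.1 The Common Minimizer

In [1], $\omega$ is assumed to be injective. This needs interpretation, since $\omega(a,a)=1/2$ for all $a$. We use only the condition

$$
\omega(a',b')\ne\omega(a,b)\quad\text{whenever }a'>a\text{ and }b'<b.
\tag{2}
$$

It holds if $\omega$ is an injective function of $a-b$. It also holds if $\omega$ is strictly monotone in its first argument, with the same direction for every $b$.

**Theorem 1.** *The policy $\bar\pi^\tau$ minimizes all five losses in the table. It is the unique minimizer on the support of $\mathcal D$, where uniqueness for PRA-P assumes (2). The same conclusions hold for DPO when $\mathcal D_R$ is generated by a positive policy $\pi_0$.*

This contains Theorem 4.4 of [1], and uniform $\pi_{\rm ref}$ gives its Theorems 4.1–4.3. The proof is in Appendix A.2.

### 3.2 DPO and PRA-P

Let $M=p^*\log p^*+(1-p^*)\log(1-p^*)$, and let $C_\theta=p^*\ell(h_\theta)+(1-p^*)\ell(-h_\theta)$.

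**Proposition 2.** *Under the BT model, with $\mathcal D_R$ generated by $\pi_0$,*

$$
\mathcal L_{\rm PRA\text{-}P}=\mathcal L_{\rm DPO}+\eta_1+\eta_2,\qquad
\eta_1=\mathbb E_{\pi_\theta}C_\theta-\mathbb E_{\pi_0}C_\theta,\qquad
\eta_2=\mathbb E_{\pi_\theta}M.
$$

*The term $\eta_1$ vanishes when $\pi_\theta=\pi_0$. It also vanishes when $\pi_\theta=\pi_{\rm ref}$.*

The proof is in Appendix A.1. Theorem 4.5 of [1] states this identity and adds that $\eta_1=0$ only if $\pi_\theta=\pi_0$. The identity determines $\eta_1$, so any $\pi_0\ne\pi_{\rm ref}$ refutes that clause. Moreover, when $\pi_0$ is positive, Theorem 1 shows that the two extra terms do not move the minimizer.

## 4 Influence of the Components on Convergence

### 4.1 Q1: The Role of $\tau$

Fix $\theta_1$, an integer $T\ge2$, and deterministic learning rates $\alpha_t\ge0$ with $\sum_{t<T}\alpha_t>0$. Consider the iteration

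$$
\theta_{t+1}=\theta_t-\alpha_tg_t,\qquad
\mathbb E[g_t\mid\theta_t]=\nabla\mathcal L_{\rm DPO}(\theta_t),\qquad
\mathbb E\|g_t\|^2\le G^2.
\tag{3}
$$

**Theorem 3 (Main theorem).** *For every $\mathcal D_R$, the iteration (3) satisfies (1) with $c=1/4$. More generally, it satisfies (1) with $c=\kappa/8$ whenever*

$$
\mathbb E_{\mathcal D_R}[(\Delta v)^2]\le\kappa\|v\|^2\quad\text{for all }v\in\mathbb R^{\mathbb X\times\mathbb Y}.
\tag{4}
$$

The proof is in Appendix B.1 and uses no other result of this paper. The first assertion already implies [1, Theorem 5.1]. Its hypotheses are also weaker: the labels need not follow the BT model, and only the second moment of $g_t$ is bounded. Since $\mathbb E\min\le\min\mathbb E$, the bound also holds for the expected minimum.

**Corollary 4.** *If $\mathcal D_R$ is generated by a policy $\pi_0$, then (1) holds with $c=1/8$. No smaller constant is valid for all such datasets and all iterations (3).*

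The proof is in Appendix B.2.

### 4.2 Q2: The Role of the Preference Dataset

Fix $\epsilon_0>0$ and put $c_0=\sigma(\epsilon_0/\tau)\sigma(-\epsilon_0/\tau)-1\in(-1,0)$. Su et al. consider the set $\Omega_x$ of pairs $(y_1,y_2)$ satisfying

$$
\Big|\log\frac{p^*}{1-p^*}\Big|\ge\epsilon_0\quad\text{and}\quad|\tau h_\theta|\ge\epsilon_0.
$$

They let $\gamma$ bound the proportions $\gamma(x)=|\Omega_x|/K^2$, and sample pairs from

$$
\pi_1(y_1,y_2|x)=
\begin{cases}
\dfrac{\mu}{K^2},&(y_1,y_2)\in\Omega_x,\\[2mm]
\dfrac{1-\mu\gamma}{(1-\gamma)K^2},&\text{otherwise.}
\end{cases}
$$

As in their proof, the sampler is held fixed during optimization. Their Lemma 5.2 is the uniform case $\mu=1$, and their Theorem 5.3 is the case $0<\mu<1$. Both assert (1) with $c=2(1+\mu\gamma c_0)$.

No pair $(y,y)$ lies in $\Omega_x$, so $\gamma(x)\le1-1/K$ for all $x$ and $\theta$. We accordingly take $\gamma\le1-1/K$.

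- For $\mu<1$, this is forced. The total mass of $\pi_1(\cdot,\cdot|x)$ is $1+(1-\mu)(\gamma-\gamma(x))/(1-\gamma)$, so $\gamma=\gamma(x)$.
- For $\mu=1$, this includes the least upper bound of the $\gamma(x)$. Arbitrarily loose upper bounds cannot be allowed, because the lemma then fails (Appendix B.4).

**Corollary 5.** *Let $0<\mu\le1$ and $0\le\gamma\le1-1/K$. If the pairs in $\mathcal D_R$ are drawn from the distribution $\pi_1$, then (1) holds with*

$$
c=\frac{1-\mu\gamma}{4}\le\frac{1+\mu\gamma c_0}{4}.
$$

This improves both coefficients of [1] by a factor of at least eight. The proof, in Appendix B.3, uses only the largest value of $\pi_1$. These bounds therefore do not by themselves show a benefit from selecting large margins.

## 5 Conclusion

The convergence theorem for DPO rests on two facts: the margin is affine in two logits, and $\ell''\le1/4$. The dataset affects the noise coefficient only through (4), so one proof covers all three DPO convergence bounds of [1]. The target distribution theorems follow from nonnegativity and normalization. We have not revisited the smoothness constants that [1] gives for the other losses, since none of these results needs them.

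## References

[1] X. Su, Y. Wang, J. Zhu, M. Yi, F. Xu, Z. Ma, Y. Liu. Reveal the Mystery of DPO: The Connection between DPO and RL Algorithms. arXiv:2502.03095, 2025.

[2] R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, C. Finn. Direct Preference Optimization: Your Language Model is Secretly a Reward Model. NeurIPS, 2023.

[3] R. A. Bradley, M. E. Terry. Rank Analysis of Incomplete Block Designs: I. The Method of Paired Comparisons. *Biometrika* 39, 1952.

[4] M. G. Azar et al. A General Theoretical Paradigm to Understand Learning from Human Preferences. AISTATS, 2024.

[5] A. Nika, D. Mandal, P. Kamalaruban, G. Tzannetos, G. Radanović, A. Singla. Reward Model Learning vs. Direct Policy Optimization: A Comparative Analysis of Learning from Human Preferences. arXiv:2403.01857, 2024.

[6] R. Shi, R. Zhou, S. S. Du. The Crucial Role of Samplers in Online Direct Preference Optimization. arXiv:2409.19605, 2024.

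[7] J. Han, V. Goyal, W. Ma. Which Pairs to Compare for LLM Post-Training? arXiv:2606.19607, 2026.

[8] Z. Jiang. Distributed Direct Preference Optimization. arXiv:2605.20696, 2026.

[9] M. Vojnovic, S.-Y. Yun, K. Zhou. Accelerated MM Algorithms for Ranking Scores Inference from Comparison Data. arXiv:1901.00150, 2019.

[10] S. Ghadimi, G. Lan. Stochastic First- and Zeroth-order Methods for Nonconvex Stochastic Programming. *SIAM Journal on Optimization* 23, 2013.

[11] D. Böhning, B. G. Lindsay. Monotonicity of Quadratic-Approximation Algorithms. *Annals of the Institute of Statistical Mathematics* 40, 1988.

## Appendix Contents

- Appendix A: proofs of Proposition 2 and Theorem 1.
- Appendix B: proofs of Theorem 3 and Corollaries 4 and 5, and two counterexamples.

## A Proofs for Section 3

### A.1 Proof of Proposition 2

Under the BT model, $\bar p_\theta=\sigma(\Delta\bar r_\theta)=\sigma(h_\theta)$. Expanding the divergence, and averaging the DPO loss over the label, gives

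$$
\mathrm{KL}(p^*\Vert\bar p_\theta)=C_\theta+M,\qquad
\mathcal L_{\rm DPO}=\mathbb E_{\pi_0}C_\theta.
\tag{5}
$$

Apply $\mathbb E_{\pi_\theta}$ to the first equality and subtract the second. This gives the identity.

If $\pi_\theta=\pi_0$, the two expectations defining $\eta_1$ coincide. If $\pi_\theta=\pi_{\rm ref}$, then $h_\theta\equiv0$ and $C_\theta\equiv\log2$, so they coincide again. ∎

### A.2 Proof of Theorem 1

We use Gibbs' inequality: $\mathrm{KL}(p\Vert q)\ge0$, with equality exactly when $p=q$. By (5), the DPO loss differs from $\mathbb E_{\pi_0}\mathrm{KL}(p^*\Vert\bar p_\theta)$ by a constant, so we may replace it by the latter. The definitions give

$$
\bar r_\theta-r=\frac1\tau\log\frac{\pi_\theta}{\bar\pi^\tau}.
$$

Each of the six losses is thus an average of nonnegative terms, all of which vanish when $\pi_\theta=\bar\pi^\tau$. This policy is attained at $\theta=\log\bar\pi^\tau$.

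Now suppose that $\pi_\theta(\cdot|x)\ne\bar\pi^\tau(\cdot|x)$ for some $x$ with $\mathcal D(x)>0$. Both BDA losses are positive by Gibbs' inequality. Since both policies sum to one, $\pi_\theta$ exceeds $\bar\pi^\tau$ at some $y_1$ and falls below it at some $y_2$. Hence

$$
\bar r_\theta(x,y_1)>r(x,y_1),\qquad \bar r_\theta(x,y_2)<r(x,y_2).
$$

The triple $(x,y_1,y_2)$ has positive probability in each remaining loss. At this triple both squared errors are positive, and $\bar p_\theta\ne p^*$ by (2), which the BT model satisfies. The remaining four losses are therefore positive too. ∎

## B Proofs for Section 4

Throughout, $\mathcal L=\mathcal L_{\rm DPO}$.

### B.1 Proof of Theorem 3

Condition (4) always holds with $\kappa=2$. Indeed, $\Delta v$ is either zero or the difference of two distinct coordinates of $v$, and $(a-b)^2\le2(a^2+b^2)$. It therefore suffices to prove the second assertion.

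The softmax normalizer cancels in $\Delta\log\pi_\theta$, so $h_{\theta+v}=h_\theta+\Delta v/\tau$. Since $\ell''=\sigma(1-\sigma)\le1/4$, Taylor's theorem gives, for all real $u$ and $s$,

$$
\ell(u+s)\le\ell(u)+\ell'(u)s+\frac{s^2}{8}.
$$

Take $u=h_\theta$ and $s=\Delta v/\tau$, and average over $\mathcal D_R$. The linear term averages to the derivative of $\mathcal L$ in the direction $v$. By (4), for all $\theta$ and $v$,

$$
\mathcal L(\theta+v)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),v\rangle+\frac{\kappa\|v\|^2}{8\tau^2}.
$$

Set $\theta=\theta_t$ and $v=-\alpha_tg_t$, and take expectations using (3). They are finite because $|\ell'|\le1$ makes $\nabla\mathcal L$ bounded. We obtain

$$
\alpha_t\,\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le
\mathbb E\mathcal L(\theta_t)-\mathbb E\mathcal L(\theta_{t+1})+\frac{\kappa G^2\alpha_t^2}{8\tau^2}.
$$

Sum over $t<T$, use $\mathcal L(\theta_T)\ge\mathcal L^*$, and divide by $\sum_{t<T}\alpha_t$. A minimum is at most a weighted average, so (1) holds with $c=\kappa/8$. ∎

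### B.2 Proof of Corollary 4

**Upper bound.** The value of $(\Delta v)^2$ does not depend on which response wins, and it is zero when $y_1=y_2$. Therefore

$$
\begin{aligned}
\mathbb E_{\mathcal D_R}[(\Delta v)^2]
&\le2\,\mathbb E_{\pi_0}\big[(v(x,y_1)^2+v(x,y_2)^2)\mathbf 1_{y_1\ne y_2}\big]\\
&=\mathbb E_{x\sim\mathcal D}\sum_y4\pi_0(y|x)\big(1-\pi_0(y|x)\big)v(x,y)^2\le\|v\|^2.
\end{aligned}
$$

Theorem 3 applies with $\kappa=1$.

**Optimality.** Take one prompt, two responses $a,b$, reward $r=0$, and uniform $\pi_0$ and $\pi_{\rm ref}$. With $u=(\theta(a)-\theta(b))/\tau$,

$$
\mathcal L=\frac{\log2}{2}+\frac{\ell(u)+\ell(-u)}4,\qquad
\nabla\mathcal L=\frac{\tanh(u/2)}{4\tau}\,(1,-1).
\tag{6}
$$

An exact gradient step of size $\alpha$ sends $u$ to $u-\alpha\tanh(u/2)/(2\tau^2)$. Start at $u_1>0$ and use $\alpha=4\tau^2u_1/\tanh(u_1/2)$ for the first $T-1$ steps. Then $u_t$ alternates between $u_1$ and $-u_1$, so the gradient norm is a positive constant. Take this constant as $G$.

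If (1) holds with coefficient $c$, then

$$
G^2\le\frac{\mathcal L(\theta_1)-\mathcal L^*}{(T-1)\alpha}+\frac{c\,\alpha G^2}{\tau^2}.
$$

Letting $T\to\infty$ gives $c\ge\tanh(u_1/2)/(4u_1)$. Letting $u_1\to0$ gives $c\ge1/8$. ∎

### B.3 Proof of Corollary 5

We have $\mu\le1\le(1-\mu\gamma)/(1-\gamma)$ and $(1-\gamma)K\ge1$. Every value of $\pi_1$ is therefore at most $(1-\mu\gamma)/K$. For each $x$,

$$
\sum_{y_1,y_2}\big(\Delta v(x,y_1,y_2)\big)^2
=2K\sum_yv(x,y)^2-2\Big(\sum_yv(x,y)\Big)^2\le2K\|v\|^2.
$$

Hence (4) holds with $\kappa=2(1-\mu\gamma)$, and Theorem 3 gives $c=(1-\mu\gamma)/4$. The stated comparison follows from $c_0>-1$. ∎

### B.4 Two Counterexamples

Both use the instance (6).

**The expectation in (1) is necessary.** Start at $u_1>0$, take $\alpha_t=1/t$, and let $g_t$ be the gradient of the loss of one independently sampled comparison. Then $\|g_t\|^2\le2/\tau^2$.

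With probability $4^{-(T-1)}$, each of the first $T-1$ samples is $(y_w,y_l)=(a,b)$. On this event $u_t$ increases, so (6) gives

$$
\min_{t\le T}\|\nabla\mathcal L(\theta_t)\|^2=\|\nabla\mathcal L(\theta_1)\|^2>0.
$$

The right side of (1) tends to zero as $T\to\infty$. Without the expectation, the inequality thus fails with positive probability for large $T$.

**Lemma 5.2 of [1] needs a restriction on $\gamma$.** The value $\gamma=1$ is always an upper bound for $\gamma(x)$. It would give the coefficient $c=2\sigma(\epsilon_0/\tau)\sigma(-\epsilon_0/\tau)$, which is below $1/8$ for large $\epsilon_0$. This contradicts the optimality example in Appendix B.2, whose sampler is uniform.
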